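# Splitting the Error Budget Across Hypotheses: Asymptotically Optimal Sequential Multiple Testing at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ independent data streams with common, mutually absolutely continuous simple null and alternative laws. They are monitored up to a horizon $N$ under strong family-wise error control at level $\alpha$. Dubey and Huo (2026) found the optimal rejection delay to first order, provided that the horizon grows fast enough to contain it. We remove the horizon condition and replace the first-order approximation by one with vanishing additive error. For fixed $K$ and $\alpha\downarrow0$, we determine which expected capped delays can be attained jointly, over all intersection and elementary claims and all configurations. They are those obtained by dividing $\alpha$ among optimal tests of simple alternatives. The error tends to zero uniformly in $N$ with no moment or nonlattice assumption, and it is at most a power of $\alpha$ under an exponential moment. For Gaussian streams and claims containing at most $r<K$ false hypotheses, the largest error over horizons is exactly $\alpha^{1/(4r+1)+o(1)}$. For Gaussian streams the description also has vanishing relative error at every horizon, including a fixed one. Consequences include the multiplicity penalty in expected delay and, for long horizons under the usual renewal conditions, its exact constant.

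## 1 Introduction

A study that monitors several hypotheses usually has a deadline, and it gains from each rejection made before that deadline. The designer therefore needs to know how many rounds can be saved, and how a saving on one claim trades against savings on the others.

Dubey and Huo (2026), cited below as DH, study this question for $K$ independent streams. Each stream follows a null density $f_0$ or an alternative $f_A$, and in the second case it is called *active*. The hypothesis $H_S$ says that no stream in $S$ is active. Their procedure, PEM closure, applies closed testing to mixtures of products of likelihood ratios.

Their rate theorem (Proposition 4.12 and Corollary 4.13) concerns an intersection with $l$ active streams. Put $D=\mathrm{KL}(f_A\|f_0)$ and $t_\alpha=\log(1/\alpha)/(lD)$. As $\alpha\downarrow0$, their statistic rejects at time $t_\alpha(1+o_P(1))$, and no valid test is faster to first order, provided that
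$$
\liminf_{\alpha\to0}N/t_\alpha>1. \tag{1}
$$
This leaves two gaps. Short and fixed horizons are not covered. Also, a first-order statement cannot distinguish level $\alpha$ from level $\alpha/K$, so it does not determine the cost of multiplicity.

We address both gaps with one description. Let $J_l(u)$ be the largest expected number of rounds saved by a level-$u$ test that is told which $l$ streams to examine. Suppose the active set is $c$. To reject $H_S$, a procedure must rule out the configuration $c\setminus S$, and it must pay for this out of the error budget of that configuration. We show that, up to a vanishing error, the only choice a procedure has is how to divide each such budget.

The results are as follows, with $K$ fixed and $\alpha\downarrow0$.

1. **Attainable savings.** The savings of every valid procedure are bounded by the values $J_l$ at some division of the budgets, and every division is attained by an explicit procedure. Both statements hold up to an explicit error $\varepsilon_\alpha\to0$ that does not depend on $N$ (Theorem 4.2).

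2. **The exact order of the error.** For Gaussian streams and claims with at most $r<K$ active streams, the best error valid at all horizons is $\alpha^{1/(4r+1)+o(1)}$. For $r=1$, which covers the individual hypotheses, this is $\alpha^{1/5+o(1)}$ (Theorem 4.3).

3. **Short and fixed horizons.** For Gaussian streams the error is also $o(J_l(\alpha))$, uniformly over $N\ge2$ (Theorem 4.4). In contrast, at horizons that are a fixed fraction of the single-stream delay, PEM closure collects a vanishing share of the attainable saving when one stream is active (Proposition 5.1).

4. **The multiplicity penalty.** Consider claims with $l$ active streams, under configurations with $m-l$ null streams. The minimax expected capped delay is $N-J_l(\alpha/\binom ml)+o(1)$ at every horizon. Under (1) and renewal conditions we evaluate it to $o(1)$ (Corollary 4.6). This gives the optimal elementary constant and the $\log\binom ml$ lower bound for expected delays that DH leave open in their Section 8.

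Sections 2–5 give the model, the procedure, the guarantees and a comparison. The proofs are in Appendices A–E.

## 2 Problem formulation

### 2.1 Data, hypotheses, and likelihood ratios

Write $[K]=\{1,\dots,K\}$. Under the configuration $c\subseteq[K]$, with law $\mathbb P_c$, the observations $X_{k,t}$, $t\ge1$, are independent. They have density $f_A$ for $k\in c$ and $f_0$ otherwise. Our only standing assumption is that $f_0$ and $f_A$ define distinct, mutually absolutely continuous laws. The *Gaussian model* is $f_0=\mathcal N(0,1)$, $f_A=\mathcal N(\mu,1)$, with $\mu>0$ fixed.

Put
$$
L_{k,t}=\prod_{s\le t}\frac{f_A(X_{k,s})}{f_0(X_{k,s})},\qquad L_{d,t}=\prod_{k\in d}L_{k,t},\qquad \rho=\int\sqrt{f_0f_A}<1,\qquad \Lambda=\frac3{1-\rho}.
$$
When a set $d$ of streams is understood, $\mathbb P_0$ and $\mathbb P_A$ denote its all-null and all-active laws. Let $\beta_s(u)$ be the Neyman–Pearson power at level $u$ for $f_0$ against $f_A$ with $s$ observations.

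### 2.2 Error criterion and objective

Fix $N\ge2$ and $0<\alpha<1$. A *procedure* $\tau$ assigns to each nonempty $S\subseteq[K]$ a stopping time $\tau_S\ge1$ at which $H_S$ is rejected. It may use all streams and an independent randomization. A rejection at time $N$ saves nothing, so we take $\tau_S\in\{1,\dots,N-1,\infty\}$. The procedure is *valid* if
$$
\mathbb P_c(\tau_S<\infty\text{ for some }S\text{ with }S\cap c=\varnothing)\le\alpha\qquad\text{for every }c .
$$
A test of one intersection is a special case, with all other times infinite. So is a policy for the elementary hypotheses $H_{\{k\}}$ alone.

The *saving* on claim $S$ under configuration $c$ is
$$
G_\tau(S,c)=\mathbb E_c(N-\tau_S)^+=N-\mathbb E_c[\tau_S\wedge N].
$$
The *order* of the pair $(S,c)$ is $|S\cap c|$. We fix $r\in[K]$ and evaluate all pairs of order $1,\dots,r$. The choice $r=1$ covers every elementary claim, and $r=K$ covers every false claim.

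### 2.3 Existing approaches and open questions

Without a deadline, optimality to $o(1)$ for a single decision is classical. Lorden (1977) proved it for finitely many hypotheses. Fellouris and Tartakovsky (2012, 2013) proved it for mixture and weighted-maximum likelihood ratio tests against finitely many alternatives. Their weights already act as a division of the error probability, and theirs is the closest earlier work to our Theorem 4.2.

For multiple testing with both error types controlled, Song and Fellouris (2017) and Xing and Fellouris (2025) give first-order optimality. Liu and Song (2026) give bounded excess for a common stopping time. Bharti, Pal and Sulam (2026) bound the delays of averages and products for the global null. Deadlines for a single claim are studied by Clerico et al. (2026) and Taga, Oymak and Shekhar (2026).

| Work | Claims | Horizon | Accuracy |
|---|---|---|---|
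| Fellouris and Tartakovsky | one | unlimited | $o(1)$, for nonarithmetic log likelihood ratios with finite variance |
| Xing and Fellouris | elementary | unlimited | factor $1+o(1)$ |
| Liu and Song | elementary, decided together | unlimited | $O(1)$ |
| DH | intersection and elementary | condition (1) | factor $1+o_P(1)$ |
| **Theorem 4.2** | **all, jointly** | **every $N$** | **$o(1)$; a power of $\alpha$ under an exponential moment** |

Several of our ingredients are borrowed:

- The recursion in §3.1 is that of DH's Theorem 4.18. Treating other streams as randomization is the device of their Lemma 4.14.
- Estimating a Bonferroni denominator from independent statistics goes back to adaptive Bonferroni methods (Finner and Gontscharuk, 2009; Guo, 2009).
- Pilot stages are as in Kiefer and Sacks (1963). Prolonging a test to reduce its error is in the spirit of Lorden (1967).

What is new is the joint description, its uniformity in the horizon, and the exact order of its error.

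## 3 The proposed procedure: budget splitting

### 3.1 The oracle test

A *block* is a set $d\subseteq[K]$ with $1\le|d|\le r$. Let $n\le K^r$ be the number of blocks.

A *test* of a block $d$ of size $l$ is a stopping time $\sigma\in\{1,\dots,N-1,\infty\}$ based on its streams and an independent randomization. Its *level* is $\mathbb P_0(\sigma<\infty)$ and its *saving* is $\mathbb E_A(N-\sigma)^+$. Let $J_l(u)$ be the supremum of the saving over tests of level at most $u$. We suppress its dependence on $N$.

This problem is one-dimensional. Put $U_0=0$ and
$$
C_j(y)=\mathbb E_0U_{j-1}(yL_{d,1}),\qquad U_j(y)=\max\{jy-1,\ C_j(y)\}.
$$
Let $h_j$ be the unique root of $jy-1=C_j(y)$, and let $M=\max_{1\le t<N}L_{d,t}/h_{N-t}$. For $0<u<1$, let $\kappa_l(u)>0$ be the smallest $\kappa$ with $\mathbb P_0(M>\kappa)\le u$. The *oracle test* is
$$
\sigma_d(u)=\inf\{1\le t<N:\ L_{d,t}\ge\kappa_l(u)\,h_{N-t}\}.
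$$
If $M$ has an atom at $\kappa_l(u)$, an initial coin chooses between $\ge$ and $>$ so that the level is exactly $u$. Set $\sigma_d(0)=\infty$.

The next lemma says that reducing the level by a given factor costs a bounded number of rounds, whatever the horizon.

**Lemma 3.1 (The oracle).** *Let $0<u<1$.*

*(a) For every $j\ge1$, $1/\Lambda\le h_j\le1$.*

*(b) The test $\sigma_d(u)$ attains $J_l(u)$. The function $J_l$ is continuous, concave and nondecreasing on $[0,1]$, with $J_l(0)=0$, and $\kappa_l(u)$ is a supergradient at $u$.*

*(c) We have $u\kappa_l(u)\le\Lambda\beta_{l(N-1)}(u)$. Hence, for $u\le u'\le1$,*
$$
J_l(u')-J_l(u)\le\Lambda\,\beta_{l(N-1)}(u')\log(u'/u). \tag{2}
$$

The proof is in Appendix A.

### 3.2 Allocations and the procedure

For $B\subsetneq[K]$, let $\mathcal D_B$ be the set of blocks disjoint from $B$. An *allocation* is an array of numbers $a_{B,d}\ge0$ such that
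$$
\sum_{d\in\mathcal D_B}a_{B,d}\le1\qquad\text{for every }B .
$$
Thus $a_{B,d}$ is the share of the error budget under $B$ that is spent on detecting $B\cup d$. The *target* of the allocation is
$$
\mathcal J_a(S,c)=J_{|S\cap c|}\bigl(\alpha\,a_{c\setminus S,\;c\cap S}\bigr).
$$

The procedure takes an allocation, a pilot length $t_0\ge1$ and a reserve $0<\eta\le1/(4n)$. It uses the shares $\tilde a_{B,d}=(1-2n\eta)a_{B,d}+\eta\in[\eta,1]$.

1. **Background.** For each block $d$, let $\widehat B_d=\{k\notin d:L_{k,t_0}\ge1\}$.
2. **Block tests.** Block $d$ fires at $F_d=t_0\vee\sigma_d(\alpha\tilde a_{\widehat B_d,d})$. Set $F_d=\infty$ if this time is at least $N$.
3. **Claims.** Reject $H_S$ at $\tau_S=\min_{d\subseteq S}F_d$.

Once $H_{\{k\}}$ is rejected, so is every claim containing $k$, and stream $k$ can be discontinued.

## 4 Theoretical guarantees

### 4.1 Family-wise error control

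The reserve pays for mistakes in the estimated background.

**Proposition 4.1 (Validity).** *If $K\rho^{t_0}\le\eta\le1/(4n)$, the procedure of §3.2 is valid for every $\alpha$ and $N$.*

The proof is in Appendix B.1.

### 4.2 The attainable savings at every horizon

The targets describe what is possible for all valid procedures, up to an error that is free of the horizon. Define
$$
\delta_\alpha=\min_{t\ge1}\bigl\{t\beta_{rt}(\alpha)+4nK\rho^t\bigr\},\qquad \varepsilon_\alpha=\Lambda\delta_\alpha\bigl\{3+\log_2(n/\delta_\alpha)\bigr\}.
$$

**Theorem 4.2 (Budget splitting is optimal).** *Suppose $\delta_\alpha\le1$. For every $N\ge2$, the following hold with $\varepsilon=\varepsilon_\alpha$.*

*(i) Converse. For every valid procedure $\tau$ there is an allocation $a$ such that, for all pairs of order $1,\dots,r$,*
$$G_\tau(S,c)\le\mathcal J_a(S,c)+\varepsilon .$$

*(ii) Attainment. For every allocation $a$ there is a valid procedure $\tau$ such that, for all those pairs,*
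$$G_\tau(S,c)\ge\mathcal J_a(S,c)-\varepsilon .$$

*The procedure of §3.2 serves in (ii). For fixed $K$, both $\delta_\alpha$ and $\varepsilon_\alpha$ tend to zero as $\alpha\to0$. If $\mathbb E_AL_{1,1}^\theta<\infty$ for some $\theta>0$, both are at most $CK^{r+2}\alpha^\gamma$, where $C,\gamma>0$ depend only on $f_0$, $f_A$ and $r$.*

The proof is in Appendix B.

To recover the rate of DH, assume $D<\infty$ and take $r=K$ and $a\equiv1/n$. The quantity $N-J_l(\alpha/n)$ is at most the mean passage time of $L_{d,t}$ over $n/\alpha$, which is $t_\alpha(1+o(1))$. The theorem then gives this delay in expectation, for all claims at once and with family-wise protection for all of them. Under the exponential moment it also allows $K$ to grow as a small power of $1/\alpha$ when $r$ is fixed.

### 4.3 The exact order of the error

For Gaussian streams the best power of $\alpha$ can be identified. Let $\varepsilon^\star(\alpha,N)$ be the infimum of those $\varepsilon\ge0$ for which statements (i) and (ii) both hold.

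**Theorem 4.3 (Sharp exponent).** *In the Gaussian model, with $K$ and $r$ fixed and $\alpha\to0$,*
$$
\sup_{N\ge2}\varepsilon^\star(\alpha,N)\le\alpha^{1/(4r+1)+o(1)} .
$$
*If $r<K$, equality holds, and it is reached along horizons*
$$
N\sim\Bigl(\frac{4r}{4r+1}\Bigr)^2\,\frac{\log(1/\alpha)}{rD}.
$$

The proof is in Appendix C.

The exponent measures the cost of learning the background: a block's share depends on whether an outside stream is active, and that stream may still be ambiguous when the block is ready to fire. The upper bound uses a variant of §3.2 that estimates the background as late as possible. This variant may read a stream after its own hypothesis has been rejected.

### 4.4 Short and fixed horizons

At a short horizon the savings themselves are small, so an additive error may be uninformative. For Gaussian streams the description is also accurate on the scale of the savings.

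**Theorem 4.4 (Relative error).** *In the Gaussian model, fix $K$, $r$ and $\xi>0$. There is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all $N\ge2$, statements (i) and (ii) hold with $\varepsilon$ replaced by $\xi J_l(\alpha)$ for the pairs of order $l$.*

The proof is in Appendix D. For bounded $N$ it replaces the estimated background by a nearly unbiased estimate of the share.

Some restriction on the model is needed here. Take two Bernoulli streams with success probabilities $p_0<p_A$, and let $r=N=2$ and $\alpha\le p_0^2$. Reject $H_{\{1,2\}}$ with probability $\alpha/p_0^2$ when both first observations are successes. This saves $J_{|c|}(\alpha)$ under all three nonempty $c$. Since $J_1$ and $J_2$ are linear on $[0,\alpha]$, no allocation comes close in relative terms.

### 4.5 Weighted objectives and the multiplicity penalty

Theorem 4.2 immediately reduces any weighted objective to a finite-dimensional concave program.

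**Corollary 4.5 (Weighted savings).** *Suppose $\delta_\alpha\le1$, and let $\lambda$ be a probability distribution on the pairs of order $1,\dots,r$. For every $N\ge2$,*
$$
\Bigl|\,\sup_{\tau\text{ valid}}\sum\lambda(S,c)\,G_\tau(S,c)-\max_a\sum\lambda(S,c)\,\mathcal J_a(S,c)\Bigr|\le\varepsilon_\alpha .
$$

Weights carried by $S=[K]$ give the local objective in DH's equation (2), which they bracket numerically by multidimensional dynamic programming. Weights carried by singletons give, after normalization, the total number of observations saved by the whole policy.

For the minimax criterion the best division is uniform. Let $a^{(l)}$ be the allocation with $a^{(l)}_{B,d}=1/\binom{K-|B|}{l}$ when $|d|=l$, and zero otherwise.

**Corollary 4.6 (The multiplicity penalty).** *Let $\mathcal P$ be the class of pairs with $|S|=s$, $|c|=k$ and $|S\cap c|=l\ge1$, assumed nonempty. Put $m=K-k+l$, take $r=l$, and let*
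$$
V^\star=\inf_{\tau\text{ valid}}\ \max_{(S,c)\in\mathcal P}\mathbb E_c[\tau_S\wedge N].
$$

*(a) If $\delta_\alpha\le1$, then for every $N\ge2$,*
$$\Bigl|V^\star-N+J_l\bigl(\alpha/\tbinom ml\bigr)\Bigr|\le\varepsilon_\alpha .$$
*One procedure gives the upper bound for all $k$ and $s$.*

*(b) Suppose that $\log L_{1,1}$ is nonarithmetic with finite variance under $f_A$, that $K$ is fixed, and that (1) holds. Let $O_l$ have the limiting overshoot law of $\log L_{d,t}$ under $\mathbb P_A$, for $|d|=l$. Then*
$$
V^\star=\frac{\log(1/\alpha)+\log\binom ml+\mathbb EO_l+\log\mathbb Ee^{-O_l}}{lD}+o(1).
$$

The proof is in Appendix E.

For elementary claims with $k$ false hypotheses, the penalty is $\log(K-k+1)$, and it is attained without knowledge of $k$. For the single claim $S=[K]$ with no deadline, part (b) is the minimax result of Fellouris and Tartakovsky (2012).

## 5 Comparison with existing methods

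Removing condition (1) requires a change of procedure. PEM closure rejects $H_{\{k\}}$ only after the mixture $E_t=\sum_{d\ne\varnothing}w_{|d|}L_{d,t}$ has reached a flat boundary $b$. Here the sum runs over subsets of $[K]$, the weights sum to one, and $b$ satisfies $\mathbb P_\varnothing(\max_{t\le N}E_t\ge b)\le\alpha$. At short horizons the higher-order products force $b$ up, at the expense of a lone active stream.

**Proposition 5.1 (PEM closure at short horizons).** *In the Gaussian model, fix $K\ge2$ and positive weights $w_1,\dots,w_K$. Let $N\sim\vartheta^2\log(1/\alpha)/D$ with $0<\vartheta<1$. There is $\gamma>0$ such that, for all small $\alpha$ and every such boundary, the saving of PEM closure on $H_{\{k\}}$ under $c=\{k\}$ is at most $\alpha^\gamma J_1(\alpha/K)$.*

The proof is in Appendix E.

By concavity, $J_1(\alpha/K)\ge J_1(\alpha)/K$. Theorem 4.4 therefore shows that $(1-o(1))J_1(\alpha/K)$ is attainable for all $k$ at once. Calibrating the flat boundary to the horizon does not close this gap.

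## 6 Discussion

At small levels, the joint stopping problem separates into one-dimensional stopping problems and a division of the error budget. The horizon and any lattice structure enter only through the functions $J_l$. The explicit bound $\varepsilon_\alpha$ is conservative, and we make no claim about numerical performance at conventional levels.

Three questions remain. The exact Gaussian exponent for $r=K$ is not determined, since Theorem 4.3 gives only an upper bound there. We do not know whether the exponent $1/(4r+1)$ can be reached when rejected streams must be discontinued. Finally, the class of models for which Theorem 4.4 holds is unknown.

## Appendix A: The oracle test

Two facts are used throughout.

**Randomization.** Let $d\cap B=\varnothing$. The streams outside $d$ are independent of those in $d$, and they have the same law under $\mathbb P_B$ and $\mathbb P_{B\cup d}$. Any stopping time $\sigma\in\{1,\dots,N-1,\infty\}$ of the full data is therefore a test of $d$. Its level is $\mathbb P_B(\sigma<\infty)$ and its saving is $\mathbb E_{B\cup d}(N-\sigma)^+$.

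**Doubling.** Let $T=\inf\{t:L_{d,t}\ge2\}$, without truncation. Then $\mathbb P_0(T<\infty)\le1/2$. Also
$$\mathbb P_A(T>t)\le\sqrt2\,\mathbb E_AL_{d,t}^{-1/2}\le\sqrt2\rho^t,$$
so $\mathbb E_AT\le\Lambda/2$. By the strong Markov property, multiplying $L_d$ by at least $2^i$, starting from any stopping time, takes at most $i\Lambda/2$ rounds in conditional $\mathbb P_A$-expectation.

**Proof of Lemma 3.1.** (a) Since $\mathbb E_0L_{d,1}=1$, induction shows that $U_j$ is nonnegative and $j$-Lipschitz with $U_j(0)=0$. Likewise $C_j$ is $(j-1)$-Lipschitz with $C_j(0)=0$. So $jy-1-C_j(y)$ is continuous and strictly increasing, negative at $0$ and nonnegative at $1$. Its root $h_j$ is unique and lies in $(0,1]$.

By backward induction, $C_j(y)$ is the supremum of $\mathbb E_0[(j-\sigma)yL_{d,\sigma}-1;\ \sigma<j]$ over stopping times $\sigma\ge1$. Taking $\sigma=T$ gives
$$C_j(y)\ge y\,\mathbb E_A(j-T)^+-\tfrac12\ge y(j-\Lambda/2)-\tfrac12 .$$
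At $y=h_j$ this yields $h_j\ge1/\Lambda$.

(b) For $\kappa>0$, the saving of a test minus $\kappa$ times its level equals
$$\mathbb E_0[(N-\sigma)L_{d,\sigma}-\kappa;\ \sigma<\infty].$$
This stopping problem has the recursion of §3.1, with $y=L_{d,t}/\kappa$ and $j=N-t$. Stopping at the first crossing of $\kappa h_{N-t}$ is optimal, whether the crossing is strict or not. Take $\kappa=\kappa_l(u)$. Every test of level at most $u'$ then has saving at most that of $\sigma_d(u)$ plus $\kappa_l(u)(u'-u)$.

This proves attainment and the supergradient property, and hence concavity. Monotonicity is clear. The bound $J_l(u)\le N\beta_{l(N-1)}(u)$ gives $J_l(0)=0$ and continuity at $0$. Continuity elsewhere follows from concavity and monotonicity.

(c) When $\sigma_d(u)$ stops, $L_d\ge\kappa_l(u)/\Lambda$. A change of measure gives
$$u\kappa_l(u)/\Lambda\le\mathbb P_A(\sigma_d(u)<\infty)\le\beta_{l(N-1)}(u).$$
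Integrating $\kappa_l$ from $u$ to $u'$ gives (2). ∎

## Appendix B: Proofs of Proposition 4.1 and Theorem 4.2

### B.1 Validity and attainment

Let $d\in\mathcal D_B$ and $l=|d|$. Markov's inequality applied to $L_{k,t}^{\pm1/2}$ shows that a stream is misclassified at time $t$ with probability at most $\rho^t$. Under both $\mathbb P_B$ and $\mathbb P_{B\cup d}$, the set $\widehat B_d$ is thus independent of the streams in $d$ and differs from $B$ with probability at most $\eta$.

Conditioning on $\widehat B_d$ gives $\mathbb P_B(F_d<\infty)\le\alpha(\tilde a_{B,d}+\eta)$. A false rejection under $B$ requires some $d\in\mathcal D_B$ to fire. Its probability is at most $\alpha(1-2n\eta+2n\eta)=\alpha$. This proves Proposition 4.1.

Next, $(N-\sigma\vee t_0)^+\ge(N-\sigma)^+-t_0\mathbf 1\{\sigma<t_0\}$. Every oracle test used has level at most $\alpha$ and at least $\alpha\eta$. Hence
$$
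\mathbb E_{B\cup d}(N-F_d)^+\ge(1-\eta)J_l(\alpha\tilde a_{B,d})+\eta J_l(\alpha\eta)-t_0\beta_{lt_0}(\alpha). \tag{3}
$$
By (2) and $-\log(1-2n\eta)\le4n\eta$, the right side is at least
$$
J_l(\alpha a_{B,d})-4n\eta\Lambda-\Lambda\eta\log(1/\eta)-t_0\beta_{rt_0}(\alpha).
$$

Write $\delta=\delta_\alpha$, let $t_0$ attain the minimum that defines it, and put $\eta=\delta/(4n)$. Then $K\rho^{t_0}\le\eta\le1/(4n)$. Since $\Lambda\ge3$, the loss is at most
$$\Lambda\delta+\tfrac14\Lambda\delta\log(4n/\delta)+\delta\le\varepsilon_\alpha .$$
For a pair $(S,c)$, take $B=c\setminus S$ and $d=c\cap S$. Then $\tau_S\le F_d$, which proves (ii).

### B.2 The converse

Let $\tau$ be valid. For each $B\subsetneq[K]$, define
$$
\sigma^B=\min\{\tau_S:S\cap B=\varnothing\},\qquad\text{so that}\quad\mathbb P_B(\sigma^B<\infty)\le\alpha .
$$
Every pair with $c\setminus S=B$ has $\tau_S\ge\sigma^B$. It is therefore enough to bound the saving of $\sigma^B$ under each $B\cup d$.

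On $\{\sigma^B<\infty\}$, let $\hat d$ maximize $L_{d,\sigma^B}$ over $\mathcal D_B$, with a fixed rule for ties. This label assigns each rejection to one block.

**Lemma B.1.** *Let $0<p\le1$. Suppose that $\mathbb P_{B\cup d}(\sigma^B<\infty,\ \hat d\ne d)\le p$ for all $B$ and all $d\in\mathcal D_B$. Then the conclusion of (i) holds for $\tau$ with $\varepsilon=\Lambda p\{3+\log_2(n/p)\}$.*

*Proof.* Put $\eta=p/n$, write $\sigma=\sigma^B$, and define
$$
a_{B,d}=\frac{\alpha^{-1}\mathbb P_B(\sigma<\infty,\ \hat d=d)+\eta}{1+p}.
$$
This is an allocation.

Fix $d\in\mathcal D_B$, and let $A=\{\sigma<\infty,\hat d\ne d\}$. Off $A$, put $\sigma'=\sigma$. On $A$, let $\sigma'$ be the first $t\ge\sigma$ with $L_{d,t}\ge1/(\eta\alpha)$. By Ville's inequality, $\mathbb P_B(\sigma'<\infty)\le(1+p)\alpha a_{B,d}$. Discarding stops at or after $N$ and applying (2) gives
$$
\mathbb E_{B\cup d}(N-\sigma')^+\le J_{|d|}(\alpha a_{B,d})+\Lambda p .
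$$

It remains to bound the added delay. On $\{\sigma<\infty\}$, let $I$ be the least $i\ge0$ with $2^iL_{d,\sigma}\ge1/(\eta\alpha)$. A change of measure gives
$$
\mathbb P_{B\cup d}(\sigma<\infty,\ I>i)=\mathbb E_B[L_{d,\sigma};\ \sigma<\infty,\ I>i]\le2^{-i}/\eta .
$$
Splitting the next sum at $i=\lceil\log_2(1/(\eta p))\rceil$, we get
$$
\mathbb E_{B\cup d}[I;A]\le\sum_{i\ge0}\min\{p,\ 2^{-i}/\eta\}\le p\{3+2\log_2(n/p)\}.
$$
By doubling, $\mathbb E_{B\cup d}[\sigma'-\sigma;A]$ is at most $\Lambda/2$ times this quantity. Adding the two losses proves the lemma. ∎

We now check the hypothesis with $p=\delta_\alpha$. Let $t_0$ attain the minimum in $\delta_\alpha$. By randomization and the Neyman–Pearson lemma, $\mathbb P_{B\cup d}(\sigma^B<t_0)\le\beta_{rt_0}(\alpha)$.

For $d'\in\mathcal D_B\setminus\{d\}$, the process $(L_{d',t}/L_{d,t})^{1/2}$ is a $\mathbb P_{B\cup d}$-supermartingale with mean $\rho^{|d\triangle d'|t}$. By Ville's inequality, it is at least $1$ at some $t\ge t_0$ with probability at most $\rho^{t_0}$. The mislabeling probability is thus at most $\beta_{rt_0}(\alpha)+n\rho^{t_0}\le\delta_\alpha$. This proves (i).

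### B.3 The size of the error

For fixed $s$, absolute continuity gives $\beta_s(\alpha)\to0$. Hence $\limsup\delta_\alpha\le4nK\rho^t$ for every $t$, and both $\delta_\alpha$ and $\varepsilon_\alpha$ tend to zero.

Under the moment condition, Hölder's inequality gives
$$\beta_s(\alpha)\le\bigl\{\alpha^\theta(\mathbb E_AL_{1,1}^\theta)^s\bigr\}^{1/(1+\theta)}.$$
Take $t=\lceil c_0\log(1/\alpha)\rceil$ with $c_0>0$ small. Then $\alpha\le\delta_\alpha\le CnK\alpha^{2\gamma}$ for suitable $C,\gamma>0$. The stated bounds follow from $n\le K^r$. ∎

## Appendix C: Proof of Theorem 4.3

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\bar\Phi=1-\Phi$, $z_u=\bar\Phi^{-1}(u)$ and $z=z_\alpha$. Write $x\preceq y$ if $x\le e^{Cz}y$ for all small $\alpha$, where $C$ and the range of $\alpha$ depend only on $K$ and $\mu$. Note that $e^{Cz}=\alpha^{o(1)}$ and $\alpha\preceq e^{-z^2/2}\preceq\alpha$.

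In this model $D=\mu^2/2$, $\rho=e^{-\mu^2/8}$, and
$$
\beta_s(\alpha)=\Phi(\mu\sqrt s-z)\le\bar\beta_s:=\exp\{-(z-\mu\sqrt s)_+^2/2\}.
$$

The variable $\log M$ of §3.1 is the sum of the normal variable $\log L_{d,1}$ and an independent variable. So $\kappa_l$ is strictly decreasing, no coin is needed, and $\sigma_d(u)$ is nonincreasing in $u$ on every path. Since $M\ge L_{d,t}$, we also have
$$
\log\kappa_l(\alpha)\ge yz-y^2/2\qquad\text{for }y=\mu\sqrt{lt},\quad1\le t<N. \tag{4}
$$

### C.1 The converse

Take distinct $d,d'\in\mathcal D_B$. Put $i=|d\cap d'|\le r-1$, $j=|d\triangle d'|\ge1$ and $s=1+1/(4r-3)$. Under $\mathbb P_B$, the one-step factor of $(L_{d,t}L_{d',t})^{s/2}$ has mean
$$\exp\bigl[Ds\{i(s-1)-j(2-s)/4\}\bigr]\le1 ,$$
so this process is a supermartingale. With $\sigma=\sigma^B$, Hölder's inequality and optional stopping give
$$
\mathbb P_{B\cup d}(\sigma<\infty,\ L_{d',\sigma}\ge L_{d,\sigma})\le\mathbb E_B\bigl[(L_{d,\sigma}L_{d',\sigma})^{1/2};\ \sigma<\infty\bigr]\le\alpha^{1-1/s}.
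$$
Hence, for small $\alpha$, Lemma B.1 applies with
$$
p=n\alpha^{1/(4r-2)}. \tag{5}
$$
The resulting error in (i) is $o(\alpha^{1/(4r+1)})$, uniformly in $N$.

### C.2 Attainment

Put $R=\sum_{t\ge1}\rho^t\bar\beta_{rt}$. For $y=\mu\sqrt{rt}$, the Cauchy–Schwarz inequality gives
$$\frac{y^2}{4r}+(z-y)_+^2\ge\frac{z^2}{4r+1}.$$
Each term of $R$ is therefore at most $\exp\{-z^2/(8r+2)\}$. It is also at most $\rho^t$, so
$$
R\preceq\alpha^{1/(4r+1)}. \tag{6}
$$

Let $\zeta_d=\sigma_d(\alpha)$. The next lemma limits the null probability that the oracle spends early.

**Lemma C.1.** *Uniformly over blocks $d$, horizons $N$ and times $1\le t<N$,*
$$\mathbb P_0(\zeta_d=t)\,\bar\beta_{r(N-1)}\preceq\alpha\,\bar\beta_{rt}.$$

*Proof.* Let $l=|d|$. Let $t_1$ be the largest integer below $N$ with $v:=\mu\sqrt{lt_1}\le z$; for small $\alpha$ we have $t_1\ge1$. If $t>t_1$, then $\bar\beta_{rt}=1$ and the claim is immediate. So assume $t\le t_1$, and put $y=\mu\sqrt{lt}\le v$.

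Either $t_1=N-1$ or $z-v\le\mu\sqrt l$. In both cases $\bar\beta_{r(N-1)}\preceq\bar\beta_{rt_1}$.

Put $\Delta=\int_y^v(z-w)\,dw\in[0,vz]$. Under $\mathbb P_0$, $\log L_{d,t}=yZ-y^2/2$ with $Z$ standard normal. By Lemma 3.1(a) and (4), the event $\zeta_d=t$ forces $\log L_{d,t}\ge vz-v^2/2-\log\Lambda$. Hence it forces
$$Z\ge z-C+\Delta/y\ge z-C+\Delta/v,\qquad C=\mu^{-1}\log\Lambda .$$
The normal tail bound now gives $\mathbb P_0(\zeta_d=t)\preceq\alpha e^{-z\Delta/v}$.

It remains to show that $\log(\bar\beta_{rt_1}/\bar\beta_{rt})\le z\Delta/v$. The left side is $\Psi(\sqrt{r/l})$, where
$$
\Psi(\lambda)=\int_y^v\lambda(z-\lambda w)_+\,dw .
$$
For $1\le\lambda\le z/v$, the integrand is at most $(z/v)(z-w)$, so $\Psi(\lambda)\le z\Delta/v$. For $\lambda\ge z/v$, we have $\Psi(\lambda)=(z-\lambda y)_+^2/2\le\Psi(z/v)$. ∎

Fix an allocation $a$, and put
$$
\eta=\alpha+\frac K\alpha\max_d\sum_{t<N}\rho^t\,\mathbb P_0(\zeta_d=t).
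$$
Lemma C.1 and (6) give
$$
\eta\,\bar\beta_{r(N-1)}\preceq\alpha^{1/(4r+1)}. \tag{7}
$$
In each of the following cases we define the firing times and reject $H_S$ at $\min_{d\subseteq S}F_d$.

**Case $4n\eta>1$.** Let $F_d=\sigma_d(\alpha/n)$. This is valid by the union bound. By (2), it falls short of any target by at most $\Lambda\bar\beta_{r(N-1)}\log n$. Since $1<4n\eta$, the bound (7) applies.

**Case $4n\eta\le1$.** Define $\tilde a$ as in §3.2. On $\{\zeta_d<\infty\}$, put
$$\widehat B_d=\{k\notin d:L_{k,\zeta_d}\ge1\},\qquad F_d=\sigma_d(\alpha\tilde a_{\widehat B_d,d}).$$
Otherwise put $F_d=\infty$. This is a stopping time, because $F_d\ge\zeta_d$.

Let $d\in\mathcal D_B$ and $l=|d|$. Given the streams in $d$, on $\{\zeta_d<\infty\}$, the probability that $\widehat B_d\ne B$ is at most $K\rho^{\zeta_d}$. Hence $\mathbb P_B(F_d<\infty)\le\alpha\tilde a_{B,d}+\alpha\eta$, and validity follows as in B.1.

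Under $B\cup d$ there are two losses. Replacing $a$ by $\tilde a$ costs at most $4n\eta\Lambda\bar\beta_{r(N-1)}$ by (2), and (7) bounds this.

The second loss occurs when $\widehat B_d\ne B$, and it is then at most $(\sigma_d(\alpha^2)\wedge N)-\zeta_d$. At time $\zeta_d$ we have $L_d\ge1/\Lambda$ for small $\alpha$, by (4) and Lemma 3.1(a). The boundary of $\sigma_d(\alpha^2)$ is at most $\Lambda/\alpha^2$, by Lemma 3.1(a) and (c). So $O(z^2)$ doublings suffice to reach it. The expected loss is at most
$$O(z^2)\sum_{t<N}K\rho^t\,\mathbb P_A(\zeta_d=t)=O(z^2R).$$
Together with (6) and C.1, this proves the upper bound of the theorem.

### C.3 The lower bound for $r<K$

We use a two-point argument in the manner of Le Cam. Write $J=J_r$ and $\kappa=\kappa_r$. Put $u_0=\alpha/(r+1)$ and $u_1=\alpha$, and define the supporting lines
$$\ell_i(u)=J(u_i)+\kappa(u_i)(u-u_i)\ge J(u),\qquad i=0,1.$$

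**Step 1: no level is close to both lines.** Let $0<u<u'\le\alpha$ and $g=\log\{\kappa(u)/\kappa(u')\}$. Shifting the mean of $\log L_{d,1}$ by $g$ raises the null probability of $\{M\ge\kappa(u)\}$ from $u$ to $u'$. That variable has variance $\mu^2r$, so the Neyman–Pearson lemma gives $u'\le\Phi(g/(\mu\sqrt r)-z_u)$. Hence
$$
g\ge\mu(z_u-z_{u'})\ge\frac{\mu(u'-u)}{\varphi(z)}\ge\frac{\mu(u'-u)}{2z\alpha}
$$
for $z\ge1$. It follows that $\kappa(u)-\kappa(u')\ge\kappa(\alpha)\mu(u'-u)/(2z\alpha)$.

Both $u_0$ and $u_1$ are at distance at least $\alpha/4$ from $3\alpha/4$. Integrating shows that $\ell_0-J$ and $\ell_1-J$ are both at least
$$\Gamma:=\frac{\mu\alpha\kappa(\alpha)}{64z}$$
at $3\alpha/4$. By concavity, $\ell_1-J$ is nonincreasing on $[0,u_1]$ and $\ell_0-J$ is nondecreasing on $[u_0,1]$. Therefore
$$
\max_{i=0,1}\{\ell_i(u)-J(u)\}\ge\Gamma\qquad\text{for all }u\in[0,1]. \tag{8}
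$$

**Step 2: two tests of one block.** Suppose a valid procedure meets the targets of $a^{(r)}$ to within $\varepsilon$. Choose $B$ with $|B|=K-r-1$. Among the $r+1$ blocks of size $r$ in $\mathcal D_B$, choose $d$ with $\mathbb P_B(\sigma^B<\infty,\hat d=d)\le u_0$. Let $j$ be the one stream outside $B\cup d$.

Let $\sigma_1=\tau_d$. Let $\sigma_0$ equal $\tau_d$ on $\{\sigma^B<\infty,\hat d=d\}$ and $\infty$ elsewhere. This is a stopping time, since $\sigma^B\le\tau_d$. Keep the streams in $B$ active, and regard $\sigma_0$ and $\sigma_1$ as tests of $d$. With $p$ from (5):

- If stream $j$ is active, $\sigma_1$ has level at most $u_1$ and saving at least $J(u_1)-\varepsilon$.
- If stream $j$ is null, the savings of $\sigma_1$ and $\sigma_0$ differ by at most $Np$. So $\sigma_0$ has level at most $u_0$ and saving at least $J(u_0)-\varepsilon-Np$.

**Step 3: the common component.** The null and active laws of the first $N-1$ observations of stream $j$ can be written as
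$$q\pi+(1-q)\pi_0\quad\text{and}\quad q\pi+(1-q)\pi_1,\qquad q=2\bar\Phi(\mu\sqrt{N-1}/2),$$
where $\pi,\pi_0,\pi_1$ are probability measures. Let $x_i$ and $s_i$ be the level and saving of $\sigma_i$ when stream $j$ is drawn from $\pi$.

For any law of stream $j$, each $\sigma_i$ is a randomized test of $d$. So $\ell_i(\text{level})-\text{saving}$ is nonnegative, and it is affine in that law. The saving of $\sigma_1$ minus that of $\sigma_0$ has the same two properties. Step 2 thus gives
$$
q\{\ell_1(x_1)-s_1\}\le\varepsilon,\qquad q\{\ell_0(x_0)-s_0\}\le\varepsilon+Np,\qquad q(s_1-s_0)\le Np .
$$
Now $x_0\le x_1$, the line $\ell_1$ is increasing, and $s_0\le J(x_0)$. Hence $q\{\ell_i(x_0)-J(x_0)\}\le\varepsilon+Np$ for both $i$. By (8),
$$\varepsilon\ge q\Gamma-Np .$$

**Step 4: the horizon.** Choose $N$ so that $y:=\mu\sqrt{r(N-1)}=4rz/(4r+1)+O(1)$. By (4),
$$
q\Gamma\succeq\exp\Bigl\{-\frac{y^2}{8r}-\frac{(z-y)^2}2\Bigr\}\succeq\alpha^{1/(4r+1)} .
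$$
The term $Np=O(z^2\alpha^{1/(4r-2)})$ is negligible in comparison. Since $z^2\sim2\log(1/\alpha)$, this $N$ has the stated form. ∎

## Appendix D: Proof of Theorem 4.4

We keep the notation of Appendix C and assume $\xi<1/2$. If $\mu\sqrt{N-1}\ge z$, then $J_l(\alpha)\ge\beta_{l(N-1)}(\alpha)\ge1/2$ for every $l$, and Theorem 4.2 suffices. So assume $N\le1+z^2/\mu^2$.

### D.1 The converse

We use a different label. Put $\psi=1/(4\sqrt K)$ and $Y_{k,t}=t^{-1/2}\sum_{s\le t}X_{k,s}$. With $\sigma=\sigma^B$, define
$$\tilde d=\{k\notin B:Y_{k,\sigma}>\psi z\},\qquad a_{B,d}=\alpha^{-1}\mathbb P_B(\sigma<\infty,\ \tilde d=d).$$
This is an allocation. For $|d|=l$, keeping $\sigma$ only on $\{\tilde d=d\}$ gives a test of level $\alpha a_{B,d}$. Hence
$$
\mathbb E_{B\cup d}(N-\sigma)^+\le J_l(\alpha a_{B,d})+N\sum_{t<N}\mathbb P_{B\cup d}(\sigma=t,\ \tilde d\ne d).
$$

We claim that each term of the sum is at most $K\bar\beta_{lt}e^{-\psi^2\mu z/2}$ for small $\alpha$. By the normal tail bounds, $\bar\beta_{lt}\le Cz\beta_{lt}(\alpha)\le CzJ_l(\alpha)$. The claim therefore makes the error $O(z^5e^{-\psi^2\mu z/2})J_l(\alpha)$, as required.

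To prove the claim, put $g=\mu\sqrt t$ and $y=g\sqrt l$. If $y>z$, then $\bar\beta_{lt}=1$ and $g>4\psi z$. Each stream outside $B$ is then mislabeled at time $t$ with probability at most $e^{-\psi^2z^2/2}$, and the claim follows.

Now let $y\le z$. Suppose the observation means outside $B$ are shifted so that $(Y_{k,t})_{k\notin B}$ has mean vector $\theta$. By the Neyman–Pearson lemma, $\{\sigma=t\}$ then has probability at most $\exp\{-(z-\|\theta\|)_+^2/2\}$. There are two kinds of mislabeling.

- *A stream $k\in d$ has $Y_{k,t}\le\psi z$.* Changing this stream to null bounds the probability by
$$
\exp\Bigl\{g\psi z-\frac{g^2}2-\frac{(z-g\sqrt{l-1})^2}2\Bigr\}=\bar\beta_{lt}\,e^{gz(\psi-\sqrt l+\sqrt{l-1})}\le\bar\beta_{lt}\,e^{-\psi gz}.
$$
The last step uses $\sqrt l-\sqrt{l-1}\ge2\psi$.

- *A stream $k\notin B\cup d$ has $Y_{k,t}>\psi z$.* Shift the mean of $Y_{k,t}$ to $\psi y$. On the event, the density of the old law with respect to the new one is at most $\exp(-\psi^2yz+\psi^2y^2/2)$. The new mean vector has norm at most $y(1+\psi^2/2)$. So under the new law, $\{\sigma=t\}$ has probability at most $\bar\beta_{lt}\exp\{\psi^2y(z-y)/2\}$. The product of the two bounds is $\bar\beta_{lt}e^{-\psi^2yz/2}$.

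Since $y\ge g\ge\mu$, a union bound over $k$ proves the claim.

### D.2 Attainment

For fixed $s$, the Mills ratio gives
$$
\beta_s(u)\sim u\exp(\mu\sqrt s\,z_u-\mu^2s/2)\qquad\text{as }u\to0. \tag{9}
$$
Fix $t_0$ so large that $\eta=K\rho^{t_0}$ satisfies $(2n+1)\eta\le\xi/2$.

**Horizons $N\ge t_0+2$.** Use the procedure of §3.2. By (3) and concavity, its saving is at least
$$(1-\eta)(1-2n\eta)J_l(\alpha a_{B,d})-t_0\beta_{lt_0}(\alpha).$$
Here $J_l(\alpha)\ge\beta_{l(t_0+1)}(\alpha)$. By (9), the last term is $o(J_l(\alpha))$ uniformly in $N$, which suffices.

**Horizons $N\le t_0+1$.** There are finitely many, so fix one. We have
$$\beta_{l(N-1)}(u)\le J_l(u)\le\sum_{t=1}^{N-1}\beta_{lt}(u),$$
so (9) gives $J_l(u)\sim\beta_{l(N-1)}(u)$. For fixed $x>0$, $z_{x\alpha}-z_\alpha\to0$, and therefore
$$
J_l(x\alpha)/J_l(\alpha)\to x. \tag{10}
$$
By monotonicity, the convergence is uniform on bounded sets of $x\ge0$.

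For $v>0$, put
$$g_0(x)=\frac{\mathbf 1\{x<-v\}}{\bar\Phi(v)},\qquad g_1(x)=\frac{\mathbf 1\{x>\mu+v\}}{\bar\Phi(v)}.$$
The mean of $g_0$ under $f_0$ and the mean of $g_1$ under $f_A$ are both $1$. The other two means equal $\chi=\bar\Phi(v+\mu)/\bar\Phi(v)$. Fix $v$ so large that $n2^K\chi\le\xi/2$, and define
$$
\hat a_d=(1-\xi/2)\sum_{B'\subseteq[K]\setminus d}a_{B',d}\prod_{k\in B'}g_1(X_{k,1})\prod_{k\notin B'\cup d}g_0(X_{k,1}).
$$
This variable is known after one round and is independent of the streams in $d$. It is bounded uniformly in $a$ and $\alpha$. Under $\mathbb P_B$ and $\mathbb P_{B\cup d}$,
$$(1-\xi/2)\,a_{B,d}\le\mathbb E\hat a_d\le(1-\xi/2)(a_{B,d}+2^K\chi).$$

For small $\alpha$ we may let block $d$ fire at $\sigma_d(\alpha\hat a_d)$. The family-wise error under $B$ is at most $\alpha\sum_{d\in\mathcal D_B}\mathbb E_B\hat a_d\le\alpha$. By (10), the saving under $B\cup d$ is
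$$
\mathbb EJ_l(\alpha\hat a_d)=\{\mathbb E\hat a_d+o(1)\}J_l(\alpha)\ge J_l(\alpha a_{B,d})-\{\xi/2+o(1)\}J_l(\alpha),
$$
uniformly in $a$. ∎

## Appendix E: Proofs of Corollary 4.6 and Proposition 5.1

**Proof of Corollary 4.6.** (a) Theorem 4.2(ii) with $a^{(l)}$ gives the upper bound on $V^\star$, for all $k$ and $s$ at once.

For the lower bound, take the allocation from Theorem 4.2(i) and any $B$ of size $k-l$. One of the $\binom ml$ blocks of size $l$ in $\mathcal D_B$ has $a_{B,d}\le1/\binom ml$. Put $c=B\cup d$, and let $S$ consist of $d$ and $s-l$ null streams. This pair lies in $\mathcal P$, and its saving is at most $J_l(\alpha/\binom ml)+\varepsilon_\alpha$.

(b) Let $V(u)$ be the infimum of $\mathbb E_A\sigma$ over untruncated stopping times for a block of size $l$ with $\mathbb P_0(\sigma<\infty)\le u$. Under the stated assumptions it is known that
$$
lD\,V(u)=\log(1/u)+\mathbb EO_l+\log\mathbb Ee^{-O_l}+o(1)\qquad(u\to0);
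$$
see Fellouris and Tartakovsky (2012, equations (1.1) and (2.10) and §2.2). Randomization is covered by adjoining independent noise to the observations, which leaves the likelihood ratio unchanged.

Put $u=\alpha/\binom ml$. Truncation gives $N-J_l(u)\le V(u)$.

For the reverse inequality, fix $\eta>0$, and let $T_\eta$ be the passage time of $L_{d,t}$ over $1/(\eta u)$. Use $\sigma_d(u)$ when it is finite, and $T_\eta\vee N$ otherwise. This shows that
$$
V((1+\eta)u)\le N-J_l(u)+\mathbb E_A(T_\eta-N)^+ .
$$
By (1), there is $\epsilon>0$ such that, for small $\alpha$, the last term is at most
$$\sum_{t\ge N}\mathbb P_A\{\log L_{d,t}\le(1-\epsilon)lDt\}.$$
Since $\mathbb E_AL_{d,1}^{-1}=1$, Chernoff's bound makes these probabilities exponentially small in $t$, so the sum tends to zero. Letting $\alpha\to0$ and then $\eta\to0$ gives $N-J_l(u)=V(u)+o(1)$. Part (a) completes the proof. ∎

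**Proof of Proposition 5.1.** Here $\mu\sqrt N\sim\vartheta z$, so
$$J_1(\alpha/K)\ge\beta_{N-1}(\alpha)/K=\alpha^{(1-\vartheta)^2+o(1)}.$$

Since $E_t\ge w_lL_{d,t}$ for $|d|=l$, the level constraint on $b$ implies
$$
\log b\ge\log w_l+yz-y^2/2\qquad\text{for }y=\mu\sqrt{lt},\quad l\le K,\quad1\le t\le N. \tag{11}
$$
Put $\vartheta'=\min\{\sqrt2\vartheta,1\}>\vartheta$ and $\omega=\vartheta'-\vartheta'^2/2$, so that $\omega>\vartheta-\vartheta^2/2$. Taking $l=2$ and $y\sim\vartheta'z$ in (11) gives $\log b\ge(\omega+o(1))z^2$.

The mixture is an average, so a crossing at time $t$ requires $L_{d,t}\ge b$ for some nonempty $d$. We bound the probability of this event under $c=\{k\}$, for $1\le t\le N$.

- *Suppose $d\ne\{k\}$.* By (11), the sum of the observations in $d$, divided by $\sqrt{|d|t}$, must be at least $z-O(1)$. Its mean is at most $\mu\sqrt{N/2}$. The probability is at most $\alpha^{(1-\vartheta/\sqrt2)^2+o(1)}$.

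- *Suppose $d=\{k\}$.* With $y=\mu\sqrt t$, a standard normal variable must be at least
$$y^{-1}\log b-y/2\ge(\omega/\vartheta-\vartheta/2+o(1))z .$$
The probability is at most $\alpha^{(\omega/\vartheta-\vartheta/2)^2+o(1)}$, and $\omega/\vartheta-\vartheta/2>1-\vartheta$.

Both exponents exceed $(1-\vartheta)^2$. The saving is at most $N$ times the crossing probability, and the union bound over $t$ and $d$ adds a factor $N2^K$. Since $N^22^K=\alpha^{o(1)}$, the proposition follows. ∎
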